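# Bounds on the Error of Time-Averaged Distributed PageRank for Small Teleportation Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the basic distributed PageRank scheme of Ishii and Tempo, one random page at a time exchanges values over its incoming and outgoing links, and the PageRank is recovered by time averaging. With $n$ pages and teleportation probability $m$, the mean-square error after $k$ steps behaves as $\sigma^2n/k$, and the known bound is $\sigma^2=O(1/m)$. We study how far this bound can be improved as $m\to0$.

We construct webs with $\sigma^2\ge m^{-\log_4(12/5)+o(1)}$, where $\log_4(12/5)=0.6315\ldots$. They have $O(\log(1/m))$ pages with more than one outgoing link, and no webs with $m^{-o(1)}$ such pages give a larger exponent. For arbitrary webs we prove $\sigma^2=O(m^{-0.788})$; the gap between the two exponents remains open. The upper bounds follow from a second-moment inequality for the oscillating state, valid for all webs when $m$ is small, whose critical exponent is $\log_2(5/3)$. We also show that reducing the step size brings the worst case down to order $m^{-1/2}$, and no further.

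## 1 Introduction

PageRank [1] is the stationary distribution of a surfer who follows a random link with probability $1-m$ and jumps to a random page with probability $m$. Ishii and Tempo [2] proposed that the pages compute it themselves. In their basic scheme, a randomly selected page sends its value over its outgoing links and requests values over its incoming links. The values keep oscillating, but their time average converges, with mean-square error $O(n/(mk))$ after $k$ steps.

This scheme has been developed in several directions. Almost sure rates in $k$ are given in [3], and ergodicity of general randomized affine dynamics in [4]. Variants using only outgoing links appear in [5, 6], and a stochastic approximation version in [7]. Other algorithms converge exponentially; see [8] and its references. The general theory of averaging gives the limiting covariance for vanishing steps [9] and, through a matrix equation, for small constant steps [10]. To our knowledge, none of these works improves the factor $1/m$ for the scheme of [2] or bounds the worst case from below.

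This factor looks natural, since the recursion remembers about $1/m$ updates per page. In this paper, we show that it is never the right order. Put

$$q=\log_2\tfrac53=0.7369\ldots,\qquad \gamma_-=1-\frac q2=0.6315\ldots,\qquad \gamma_+=1-\frac{q}{2+2q}=0.7878\ldots.$$

Let $\sigma^2$ be the limit of $k/n$ times the mean-square error, and call a page *branching* if it has at least two outgoing links. As $m\to0$, we obtain the following.

| Scheme and class of webs | Worst-case $\sigma^2$ |
|---|---|
| Basic scheme, all webs | between $m^{-\gamma_-+o(1)}$ and $m^{-\gamma_+-o(1)}$ |
| Basic scheme, at most $b$ branching pages, $C\log(1/m)\le b\le m^{-o(1)}$ | $m^{-\gamma_-+o(1)}$ |
| Step size tending to zero, all webs | of order $m^{-1/2}$ |
| Outgoing links only, all webs | at most $2$ |

Thus the growth in $1/m$ is caused by the requests over incoming links, and the full step of [2] is polynomially worse than a small one. We do not treat the simultaneous updates of [2]. Our constants are not optimized, and the results give no numerical improvement at the customary value $m=0.15$.

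The proofs represent second moments by two surfers sharing the same clocks, a standard device for averaging processes [11]. On a long ring the surfers coalesce, as in [12]. At a page with two links they both take a prescribed link with probability $3/10$ rather than $1/4$, and this is the origin of $q$. Our converse resembles a small-set hypercontractive inequality [13] and uses a special function in the manner of Burkholder [14].

Section 2 describes the scheme and its error constant. Section 3 gives the lower bound and Section 4 the upper bounds. Modified schemes are discussed in Section 5, and Section 6 concludes. The second-moment inequality is proved in the Appendix.

*Notation:* The unit vectors are $e_i$, the uniform probability vector is $u$, and $\|\cdot\|$ is the Euclidean norm. Stochastic matrices are column stochastic. We write $\langle X,Y\rangle=\sum_{i,j}X_{ij}Y_{ij}$ and $t_+=\max(t,0)$. The positive constants $c,C$ may change from line to line and depend only on their subscripts.

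## 2 The distributed scheme

### 2.1 The error constant

A *web* is a directed graph on $n\ge2$ pages, without self-loops, in which page $j$ has $n_j\ge1$ outgoing links. The link matrix $A$ has $a_{ij}=1/n_j$ if $j$ links to $i$, and $a_{ij}=0$ otherwise. The PageRank vector solves $x^*=(1-m)Ax^*+mu$.

Let $\theta(k)$ be i.i.d. uniform pages and let $x(0)$ be a probability vector. The scheme of [2] is

$$x(k+1)=(1-\hat m)A_{\theta(k)}x(k)+\hat mu,\qquad y(k)=\frac1{k+1}\sum_{l=0}^kx(l),\tag{1}$$

where $\hat m=2m/(n-m(n-2))$ and the stochastic matrices $A_i$ are given by

$$A_ix=x+x_i(A-I)e_i+\sum_ja_{ij}x_j(e_i-e_j).\tag{2}$$

The last sum consists of the requests. The average of the $A_i$ is $\bar A=I+\frac2n(A-I)$. Define

$$\beta=\frac{n\hat m}{1-\hat m}=\frac{2m}{1-m},\qquad G=\bigl(\beta I+2(I-A)\bigr)^{-1}.$$

Then $\beta G=m(I-(1-m)A)^{-1}$ is stochastic, $x^*=\beta Gu$, and $2G(A-I)=\beta G-I$.

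Each step contracts $\ell_1$ distances by the factor $1-\hat m$. Starting (1) in the infinite past therefore gives a stationary solution $\tilde x(k)$, with mean $x^*$ and $\|x(k)-\tilde x(k)\|_1\le2(1-\hat m)^k$. Write $\tilde x=\tilde x(0)$ and set

$$\sigma^2=\sum_iE\|G(A_i-\bar A)\tilde x\|^2,\qquad \Pi=\sum_iE\Bigl\|G\sum_ja_{ij}\tilde x_j(e_i-e_j)\Bigr\|^2.\tag{3}$$

The next lemma uses the usual martingale decomposition [9, 10].

**Lemma 1.** We have $|\sigma-\sqrt\Pi|\le2$ and, for all $k$,

$$\Bigl|\bigl(E\|y(k)-x^*\|^2\bigr)^{1/2}-\sigma\sqrt{\frac n{k+1}}\Bigr|\le\frac4{\hat m(k+1)}.$$

*Proof:* The recursion can be written as

$$\tilde x(l)-x^*=nG(A_{\theta(l)}-\bar A)\tilde x(l)+\hat m^{-1}\beta G\bigl(\tilde x(l)-\tilde x(l+1)\bigr).$$

Sum over $l\le k$. The first terms are martingale differences with second moment $n\sigma^2$. The second terms telescope to a vector of norm at most $2/\hat m$. Replacing $\tilde x(l)$ by $x(l)$ changes the sum by at most $2/\hat m$. This proves the second claim.

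The $i$th vectors in the two sums in (3) differ by $\frac12\tilde x_i(\beta G-I)e_i-\frac1n(\beta G-I)\tilde x$. Two probability vectors are at distance at most $\sqrt2$, so $|\sigma-\sqrt\Pi|\le\sqrt{1/2}+\sqrt{2/n}\le2$. ∎

The proof of Theorem 1 in [2] shows that $E\|y(k)-x^*\|^2\le4(2+\hat m)/(\hat m(k+1))$. Hence $\sigma^2\le6/m$, and from now on we may assume that $m$ is small.

### 2.2 Two surfers with common clocks

Give every page an independent Poisson clock of rate one, and place two surfers on the web. When clock $i$ rings, they move independently according to the columns of $A_i$. Thus a surfer at $i$ follows a random link, and a surfer at $j\ne i$ moves to $i$ with probability $a_{ij}$. Each surfer jumps at rate $2$ along a uniformly chosen link, whatever the position of the other. The generator of the pair is

$$\mathcal LV=\sum_i(A_i^TVA_i-V).$$

**Lemma 2.** Let $Q=E[\tilde x\tilde x^T]$ and $\lambda=2\beta+\beta^2/n$. There is a probability distribution $\nu\le x^*u^T+ux^{*T}$ on pairs of pages such that, for every $V$,

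$$\langle Q,\mathcal LV\rangle=\lambda\langle Q-\nu,V\rangle.\tag{4}$$

Consequently, $Q_{jj'}/\lambda$ is the expected time that the pair, started from $\nu$, spends at $(j,j')$ before an independent exponential time $\zeta$ of rate $\lambda$.

*Proof:* Let $\nu=(x^*u^T+ux^{*T}-\hat muu^T)/(2-\hat m)$. It is nonnegative because $x^*\ge mu\ge\hat mu$. Stationarity gives

$$Q=\frac{(1-\hat m)^2}n\sum_iA_iQA_i^T+\hat m(2-\hat m)\nu.$$

This is (4), since $\lambda=n((1-\hat m)^{-2}-1)$. The last claim follows by taking $V=(\lambda-\mathcal L)^{-1}e_je_{j'}^T$. ∎

## 3 A web with a large error

In this section, we build a web in which much of the mass gathers into a packet. Occasionally a part of the packet escapes and is divided at random between two traps, where the resulting imbalance persists for a long time.

### 3.1 The ring and the ladder

Let

$$\ell=\lfloor m^{-1/2}/10\rfloor,\qquad K=\lceil\log_2(8/(m\ell))\rceil,\qquad R=K^2,\qquad z=KR.$$

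For any $n\ge m^{-1/2}$, the web consists of the following parts.

1. The *ring* is a directed cycle $r_0,r_1,\dots,r_{\ell-1}$.
2. The *ladder* is a directed path $v_0,v_1,\dots,v_z$ with $v_0=r_0$, together with the links $v_{kR}\to r_{kR+1}$ for $1\le k<K$.
3. The page $w=v_z$ links to one page in each of two disjoint cycles of length two, the *traps*.
4. All remaining pages are *sources*, with a single link to $r_0$.

There are $K+1$ branching pages. Call the union of ring and ladder the *core*, and give $r_s$ and $v_s$ the *phase* $s$. Every link within the core advances the phase by one modulo $\ell$.

We need some estimates of $x^*$. The sources have total value at most $m$. The PageRank equation summed over the traps gives $x_w^*\le2m$. It follows that $x^*_{v_s}=O(m)$ for $s>z-2R$, since $x_w^*\ge\frac12(1-m)^{2R}x^*_{v_s}$.

Next, $x^*$ is the law of the endpoint of a walk from $u$ whose length is geometric with mean less than $1/m$. Each lap from $r_0$ leads to $w$ with probability $2^{-K}$. So the traps have value at most $(z+4)/n+2^{-K}(1+1/(m\ell))\le\frac14+o(1)$. The core therefore has value at least $1/2$. By Jensen's inequality, the pairs of core pages have $Q$-mass at least $1/4$.

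### 3.2 Coalescence and the lower bound

Let $N,N'$ count the jumps of the surfers, and let $\varrho\le4$ be the rate at which exactly one of them jumps. Each surfer contributes $\varrho/2$, so $Z=N-N'$ is a martingale with unit jumps at rate $\varrho$. On a common nonbranching page, $\varrho=0$. On distinct core pages, $\varrho\ge2$: one of the two pages has no link from the other, so its clock moves one surfer alone.

**Lemma 3.** Let $1\le L_0<L$, and let $g_{L_0},\dots,g_L$ be a path of distinct core pages, all nonbranching except possibly the last. Start the pair anywhere, and let $\mathcal E$ be the event that each surfer's $L_0$th jump lands at $g_{L_0}$. With probability at least

$$\mathrm{Prob}(\mathcal E)-14\sqrt{L_0/L}-\lambda L,$$

the surfers make their $L$th jumps simultaneously, into $g_L$, before $\zeta$.

*Proof:* Let $\tau$ be the first time that $\min(N,N')=L_0$. Then $E\tau\le L_0$ and $E|Z_\tau|\le2\sqrt{L_0}$. Put $h=\lceil\sqrt L\rceil$. On $\mathcal E$, let $\tau'$ be the first time from $\tau$ on at which $Z=0$, $|Z|\ge h$, or $\max(N,N')\ge L$. Off $\mathcal E$, put $\tau'=\tau$.

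Between $\tau$ and $\tau'$ the process $|Z|$ is a martingale and $\varrho\ge2$. Optional stopping gives

$$\mathrm{Prob}(|Z_{\tau'}|\ge h)\le2\sqrt{L_0}/h,\qquad 2E(\tau'-\tau)\le E(Z_{\tau'}^2-Z_\tau^2)\le2h\sqrt{L_0}.$$

Also, $\mathrm{Prob}(N_{\tau'}+N'_{\tau'}\ge L)\le4E\tau'/L$. The two probabilities add up to at most $14\sqrt{L_0/L}$. On the rest of $\mathcal E$, the surfers share a page of the path at time $\tau'$ and move together to its end. Finally, $L$ jumps take mean time $L/2$, so $\zeta$ comes first with probability at most $\lambda L$. ∎

Every state of the pair is left at a rate between $2$ and $4$. By Lemma 2, $Q_{jj'}/\lambda$ is thus within constant factors of the expected number of visits to $(j,j')$ before $\zeta$.

**Lemma 4.** For small $m$, we have $Q_{r_0r_0}\ge c/(\ell z)$.

*Proof:* Let $\pi_s$ be the $Q$-mass of the pairs in which both pages have phase $s$. For two core pages with phase difference $d\in\{0,\dots,\ell-1\}$, put $V=d(\ell-d)$. Put $V=0$ for all other pairs.

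If both surfers are in the core and neither is at $w$, then $\mathcal LV=-\varrho\le-2$ for $d\ne0$, and $\mathcal LV=(\ell-1)\varrho$ for $d=0$. The latter vanishes in phases above $z$. Pairs containing $w$ or a source have $Q$-mass at most $6m$, and there $|\mathcal LV|\le\ell^2$. The remaining pairs contain a trap page, and there $\mathcal LV=0$. By (4),

$$-\frac{\lambda\ell^2}4\le-2\Bigl(\frac14-6m-\sum_s\pi_s\Bigr)+4\ell\sum_{s\le z}\pi_s+6m\ell^2.$$

Since $m\ell^2\le1/100$, some phase has $\pi_s\ge c/(\ell z)$. If $s=0$, we are done. Otherwise, if $z-2R<s\le z$, discard the pairs containing $v_s$; their mass is $O(m)=o(1/(\ell z))$.

We claim that from each remaining pair of phase $s$, with probability at least $1/3$, the surfers reach $(r_0,r_0)$ before $\zeta$ after exactly $\ell-s$ jumps each. For $s>z$ they already share a page and stay together. For $s\le z$, each takes the ladder to $w$ with probability at most $1/4$. So with probability at least $1/2$, both $z$th jumps land at $r_{s+z}$, and Lemma 3 applies with $L_0=z$ and $L=\ell-s$.

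Distinct visits to phase $s$ have distinct jump counts, and so lead to distinct visits to $(r_0,r_0)$. Hence $Q_{r_0r_0}\ge c\pi_s$. ∎

We can now prove the lower bound.

**Theorem 1.** For all sufficiently small $m$ and all $n\ge m^{-1/2}$, the web above has $n$ pages, out-degrees at most two, and $O(\log(1/m))$ branching pages. It satisfies

$$\sigma^2\ge\frac{c\,m^{-\gamma_-}}{\log^3(1/m)},\qquad E\tilde x_w^2\ge\frac{c\,m^{1+q/2}}{\log^3(1/m)},\qquad x_w^*\le2m.$$

*Proof:* Suppose that both surfers are at $v_{kR}$, with $k<K$. The first move happens at total rate $5/2$, in one of three ways:

- The clock of $v_{kR}$ rings, at rate $1$, and the surfers choose their links independently.
- A given successor takes both surfers, at rate $1/4$ for each successor.
- A given successor takes exactly one surfer, at rate $1/2$ for each successor. The other surfer later chooses its link uniformly.

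So both go to $v_{kR+1}$ with probability

$$\frac{\frac14+\frac14+\frac12\cdot\frac12}{5/2}=\frac3{10}=2^{-(1+q)}.$$

By Lemma 3 with $L_0=1$ and $L=R$, they reach $v_{(k+1)R}$ together before $\zeta$ with probability at least $\frac3{10}-\frac{15}K$. Counting visits as before gives

$$Q_{ww}\ge c\Bigl(\frac3{10}-\frac{15}K\Bigr)^KQ_{r_0r_0}\ge\frac{c\,2^{-(1+q)K}}{\ell K^3}\ge\frac{c\,m^{1+q/2}}{K^3}.$$

Now let $i$ be the successor of $w$ in the first trap, and consider the $i$th vector in the definition of $\Pi$. Its two entries in the second trap add up to $-(1-m)\tilde x_w/(4\beta)$. Therefore $\Pi\ge cQ_{ww}/m^2$, and Lemma 1 completes the proof. ∎

## 4 Upper bounds for all webs

### 4.1 Oscillation of the state

The trivial bound on the oscillation of a page is $E\tilde x_i^2\le x_i^*$. The following theorem improves it below the level $\sqrt m$ and shows that the ladder is extremal.

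**Theorem 2.** For each $p\in(0,q)$ there are $m_p,C_p>0$ such that, for $m\le m_p$, every web, and every $f\in[0,1]^n$,

$$E(f^T\tilde x)^2\le C_p\,\mu\Bigl(\frac\mu{\sqrt m}\Bigr)^p,\qquad\mu=f^Tx^*.\tag{5}$$

For $p>q$, no such constants exist.

The last claim follows from Theorem 1 with $f=e_w$. Inequality (5) is proved in the Appendix.

### 4.2 Mean-square error of the time average

**Theorem 3.** For every $\varepsilon>0$, every $m\in(0,1)$, and every web with $b$ branching pages,

$$\sigma^2\le C_\varepsilon\,m^{-\varepsilon}\min\bigl\{m^{-\gamma_+},\ (1+b)\,m^{-\gamma_-}\bigr\}.$$

*Proof:* Since $\sigma^2\le6/m$, it suffices to consider small $m$. For $g\in\{-1,1\}^n$ let $h=\beta G^Tg$. Then $|h_j|\le1$, and $|(A^Th-h)_j|\le\beta$ because $2(A^T-I)h=\beta(h-g)$. The quantity $\beta^2\Pi$ is the average over $g$ of

$$T=\sum_iE\Bigl(\sum_ja_{ij}\tilde x_j(h_i-h_j)\Bigr)^2,$$

so we bound $T$ for a fixed $g$.

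For each scale $\omega=2^k\beta<2$, $k\ge0$, define vectors $f_i$ by $f_i(j)=a_{ij}$ if $\omega<|h_i-h_j|\le2\omega$, and $f_i(j)=0$ otherwise. Only branching pages $j$ can have $f_i(j)>0$. Put $\mu_i=f_i^Tx^*$. By the triangle inequality,

$$\sqrt T\le\beta+\sum_\omega\sqrt{T_\omega},\qquad T_\omega=4\omega^2\sum_iE(f_i^T\tilde x)^2.\tag{6}$$

Let $\psi$ be the convex, 1-Lipschitz function equal to $t^2/(8\omega)$ for $|t|\le4\omega$. The remainder $\psi(t')-\psi(t)-\psi'(t)(t'-t)$ is nonnegative. It is at least $\omega/8$ when $|t|,|t'|\le4\omega$ and $|t'-t|\ge\omega$. We use this twice.

(i) Fix $t\in\mathbb R$ and pair the identity $2(A-I)x^*=\beta(x^*-u)$ with the vector $(\psi(h_j-t))_j$. The right side is at most $2\beta$. On the left, the first-order terms contribute at least $-2\beta$. Hence

$$\sum_{j:\,|h_j-t|\le2\omega}x_j^*\sum_if_i(j)\le\frac{16\beta}\omega.$$

We apply this with $t=h_i$, with a grid of values $t$ covering $[-1,1]$, and with $t=h_j$ for each branching page $j$. This gives

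$$\mu_i\le\frac{C\beta}\omega,\qquad\sum_i\mu_i\le C\min\Bigl\{\frac\beta{\omega^2},\frac{b\beta}\omega\Bigr\}.\tag{7}$$

(ii) Let $V(j,j')=\psi(h_j-h_{j'})$. If $f_i(j)f_i(j')>0$, then $|h_j-h_{j'}|\le4\omega$. Moreover, the pair moves to $(i,j')$ at rate at least $a_{ij}(1-a_{ij'})\ge f_i(j)f_i(j')$. Therefore

$$\mathcal LV(j,j')\ge-4\beta+\frac\omega8\sum_if_i(j)f_i(j').$$

Since $0\le V\le2$, identity (4) yields $T_\omega\le C\beta\omega$.

Combining (ii) with (5) and (7), we obtain for $0<p<q$

$$T_\omega\le C_p\min\bigl\{\beta\omega,\ \beta^{1+p/2}\omega^{-p},\ b\,\beta^{1+p/2}\omega^{1-p}\bigr\}.$$

The first two bounds cross at $\omega=\beta^{p/(2+2p)}$. Summing the geometric series in (6) gives

$$\Pi\le C_p\bigl(1+\min\{\beta^{-1+p/(2+2p)},\ b\,\beta^{-1+p/2}\}\bigr).$$

Take $p$ close to $q$ and apply Lemma 1. ∎

By Lemma 1, the improvement also holds in finite time. On every web, root-mean-square error $\epsilon$ is reached after $O(m^{-1}\epsilon^{-1}+m^{-0.788}\epsilon^{-2})$ updates per page, compared with $O(m^{-1}\epsilon^{-2})$ from [2].

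## 5 Discussion on modified schemes

In this section, we ask how much can be gained by changing the scheme. First, introduce a step size $\eta\in(0,1]$: replace $A_i$ by $I+\eta(A_i-I)$ and $\hat m$ by $\eta\beta/(n+\eta\beta)$. The proof of Lemma 1 is unchanged. The error constant $\sigma_\eta^2$ is given by (3), with the original $A_i$ and the new stationary state. Let $\sigma_0^2$ and $\Pi_0$ denote (3) with $x^*$ in place of $\tilde x$. The former corresponds to the Polyak–Juditsky covariance [9].

**Theorem 4.** For every web, $\sigma_\eta\ge\sigma_0$, and $\sigma_\eta\to\sigma_0$ as $\eta\to0$. For all sufficiently small $m$,

$$c\,m^{-1/2}\le\sup_{\text{webs}}\sigma_0^2\le C\,m^{-1/2}.$$

*Proof:* The first claim is Jensen's inequality. The error $\tilde x-x^*$ is a sum of martingale differences whose $\ell_1$ norms are at most $2\eta(1-\hat m)^k$, $k\ge0$. Hence $E\|\tilde x-x^*\|^2\le4\eta^2/\hat m\to0$, which gives the second claim. As in Lemma 1, $|\sigma_0-\sqrt{\Pi_0}|\le2$.

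For the upper bound, repeat (6) with $x^*$ in place of $\tilde x$. By (7) and $\sum_i\mu_i\le1$,

$$T_\omega=4\omega^2\sum_i\mu_i^2\le C\min\{\beta\omega,\beta^2/\omega\}.$$

Thus $T\le C\beta^{3/2}$ and $\Pi_0\le C\beta^{-1/2}$.

For the lower bound, take pages $0,\dots,L$ with $L=\lceil m^{-1/2}\rceil$. Put $0$ and $L$ in two separate traps. Each page $0<j<L$ links to two new pages $j^+$ and $j^-$, and $j^\pm$ links to $j\pm1$. Let $h_i$ be the mass of $\beta Ge_i$ in the trap of $L$. Solving the linear recurrence gives

$$h_j=\frac{\sinh\chi j}{\sinh\chi L},\qquad h_{j^+}=(1-m)h_{j+1},\qquad\cosh\chi=(1-m)^{-2}.$$

Here $\chi L\to2$, so $h_{j^+}-h_j\ge c\sqrt m$. The terms $i=j^+$ in $\Pi_0$ then give

$$\Pi_0\ge\frac cm\sum_{0<j<L}(x_j^*)^2\ge\frac c{mL}\Bigl(\sum_{0<j<L}x_j^*\Bigr)^2.$$

For $L/4\le j\le3L/4$, we have $1-h_j-h_{L-j}\ge c$. So the pages outside the traps have total value at least $c$. Since $x^*_{j^+}+x^*_{j^-}\le x_j^*+2m/n$, the last sum is also bounded below by a constant. ∎

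Second, we may drop the requests, as in [5, 6].

**Proposition 1.** In (1), use $A_i=I+(A-I)e_ie_i^T$ and $\hat m=m/(n-m(n-1))$. Then the error constant is at most $2$ for every web and every $m$.

*Proof:* The error estimate of Lemma 1 holds with $2G$ in place of $G$ and with the new $A_i$ and $\bar A$. Centering at $I$ instead of the average $\bar A$ can only increase the sum of squares. Hence $\sigma^2\le\sum_iE\tilde x_i^2\,\|(\beta G-I)e_i\|^2\le2$. ∎

## 6 Conclusion

For the basic scheme of Ishii and Tempo, the exponent of $1/m$ in the asymptotic mean-square error can be lowered from $1$ to $0.788$, but not below $\log_4(12/5)$. The latter value is exact for webs with polylogarithmically many branching pages. It exceeds the exponent $1/2$ obtained with small steps.

We have not determined the exponent for unrestricted webs. The proof of Theorem 3 shows that a worse example must draw its error from many links across which $h$ changes only slightly. Whether such an example exists, and what happens under simultaneous updates, remain open.

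## A Appendix

We first establish an inequality for one move of the pair and then derive Theorem 2 from it.

### A.1 Preliminaries

For $r,r'\ge0$, let

$$F(r,r')=\min(rr'^q,\ r^qr')=\min(r,r')\max(r,r')^q,\qquad d(r)=1+q(r-1)-r^q\ge0.$$

The function $F$ is symmetric, homogeneous of degree $1+q$, and increasing and concave in each variable. We use two estimates:

$$d(r)\ge0.096(1-r)^2\quad(r\le1),\qquad(7+3s)\,d(1+s)\ge\tfrac23s^2\quad(s\ge0).\tag{8}$$

The first follows from $d''\ge q(1-q)>0.193$ on $(0,1]$. In the second, the difference of the two sides vanishes at $s=0$ together with its derivative. Its second derivative there is $7q(1-q)-\frac43>0$. Its third derivative is

$$q(1-q)(1+s)^{q-3}\bigl[9(1+s)-(2-q)(7+3s)\bigr]>0.$$

### A.2 An inequality for the pair of surfers

**Lemma 5.** There are absolute constants $\delta_0,C>0$ with the following property. Let $\delta\le\delta_0$, and let $H$ be a positive vector such that, for all $j$,

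$$(A^TH)_j=(1+\epsilon_j)H_j-\phi_j,\qquad|\epsilon_j|\le\delta,\qquad\phi_j\ge0.$$

Put $V(j,j')=F(H_j,H_{j'})$. Let $\mathcal S(j,j')$ be the sum, over the transitions from $(j,j')$, of the rate times the absolute change in $V$. Then, at every pair with $H_j\le H_{j'}$,

$$\mathcal LV\le(2\epsilon_j+2q\epsilon_{j'}+C\delta^2)V+C\delta\mathcal S-\tfrac12\phi_jH_{j'}^q.$$

*Proof:* By homogeneity, take $H_{j'}=1$. Write $a=H_j\le1$, $\phi=\phi_j$, $D=n_j$, $D'=n_{j'}$, and $\rho=1+\delta$. Let $\xi,\xi'$ be the values of $H$ at independent uniform successors of $j$ and $j'$, with means $\bar a$ and $\bar b$. Then $\xi\le\rho Da$ and $\xi'\le\rho D'$. For a value $r=1+s>1$ we abbreviate $d=d(r)$, so that $r^q-1=qs-d$.

**Case 1: $j=j'$.** Here $a=1$ and

$$\mathcal LV=EF(\xi,\xi')-1+\tfrac1D(E\xi^{1+q}-1)+2\bigl(1-\tfrac1D\bigr)(EF(\xi,1)-1).\tag{9}$$

Adding $\phi$ to all successor values raises (9) by at least $\phi/2$. This is clear for $D=1$. For $D\ge2$, the slope of $F(\cdot,1)$ at $r$ is at least $q(1+r)^{q-1}$, so by Jensen's inequality the last term rises by at least $q(2+\delta)^{q-1}\phi$. We may therefore assume that $\phi=0$ and $\bar a=1+\epsilon_j$, keeping the original value of $\mathcal S$.

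(i) For $D=1$, we have $\mathcal LV=2(\bar a^{1+q}-1)=2(1+q)\epsilon_j+O(\delta^2)$.

(ii) For $D=2$, let the values be $r_1\le r_2$. Using $F(r_1,1)\le r_1$ and $F(r_2,1)\le r_2^q$, we get

$$2\mathcal LV+5\le g(r_1),\qquad g(r)=r^{1+q}+r+(1+2\bar a)(2\bar a-r)^q.$$

On $(0,\bar a]$, we have $g''\ge q\bar a^{q-2}[(1+q)\bar a-(1-q)(1+2\bar a)]>0$. At the endpoints,

$$g(\bar a)=5+4(1+q)\epsilon_j+O(\delta^2),\qquad g(0)=3\cdot2^q+O(\delta)=5+O(\delta).$$

By convexity, $g(r_1)\le g(\bar a)+C\delta(r_2-r_1)$. The difference $r_2-r_1$ was not changed by adding $\phi$. The moves of a single surfer show that it is at most $4\mathcal S$.

(iii) For $D\ge3$, we have

$$EF(\xi,\xi')-1\le\bar aE\xi^q-1\le(1+q)\epsilon_j+\delta^2-(1-\delta)Ed(\xi).$$

It thus suffices to show, for $0\le r\le\rho D$, that

$$\tfrac1D(r^{1+q}-1)+2\bigl(1-\tfrac1D\bigr)(F(r,1)-1)\le(1+q)(r-1)+(1-\delta)d(r).$$

For $r\le1$, this reads $\frac1D(1-2r+r^{1+q})-(1-q)(1-r)\le(1-\delta)d(r)$. Since $1-2r+r^{1+q}\le(1-r)(1-qr)$ and $q<\frac34$, the left side is at most $(1-r)^2/12$. Now (8) applies.

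For $r=1+s>1$, it reads

$$qs^2\le(1-q)(D-1)s+\bigl((3-\delta)D-1+s\bigr)d.$$

Up to factors $1-O(\delta)$, we have $D-1\ge s$ and $(3-\delta)D-1+s\ge\frac{10}{13}(7+3s)$. By (8), the right side is at least $(1-q+\frac{20}{39}-O(\delta))s^2$, which exceeds $qs^2$.

**Case 2: $j\ne j'$.** Write $p_i=a_{ij}$ and $p_i'=a_{ij'}$, and define

$$\Delta(r)=(r-r^q)_+,\qquad\Delta'(r)=a\,d(r)+(ar^q-a^qr)_+.$$

Then $F(r,1)=r-\Delta(r)$ and $F(a,r)=a+qa(r-1)-\Delta'(r)$. Separating the two marginal motions from the corrections for simultaneous jumps gives

$$\mathcal LV=2(\bar a-a)+2qa(\bar b-1)-2E\Delta(\xi)-2E\Delta'(\xi')+\sum_ip_ip_i'X(H_i)+p_j'Y+p_{j'}Y',$$

where

$$\begin{aligned}
X(r)&=r^{1+q}-F(r,1)-F(a,r)+a,\\
Y&=(a-\bar a)(1-a^q)+E\bigl[\Delta(\xi)-(\xi a^q-a\xi^q)_+\bigr],\\
Y'&=E[F(1,\xi')-F(a,\xi')]-(1-a).
\end{aligned}$$

Concavity gives $F(a,r)\ge aF(1,r)$, and hence $Y'\le q(1-a)(\bar b-1)$. If $p_j'=1$, then $\bar b=a$ and $Y'\le0$. Otherwise, clock $j$ moves the pair to $(j',j')$ at rate at least $p_{j'}/2$, so $p_{j'}Y'\le2\delta\mathcal S$. Also, by (8),

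$$(a-\bar a)(1-a^q)\le\phi+\tfrac14a\,d(a)+C\delta^2a.$$

The lemma therefore follows once we prove

$$\begin{aligned}
&\sum_ip_ip_i'X(H_i)+p_j'E\bigl[\Delta(\xi)-(\xi a^q-a\xi^q)_+\bigr]+\tfrac14p_j'a\,d(a)\\
&\qquad\le2E\Delta(\xi)+2E\Delta'(\xi')+(1-p_j')\phi+C\delta^2a+C\delta\mathcal S.
\end{aligned}\tag{10}$$

Assign the budget $2p_i\Delta(H_i)$ to each link $j\to i$, and $2p_i'\Delta'(H_i)$ to each link $j'\to i$. The third term on the left is charged to $j'\to j$, whose budget is $2p_j'a\,d(a)$. The second term is charged to the links $j\to i$, each of which retains at least $(2-p_j')p_i\Delta(H_i)$. It remains to pay for each common successor $i$. Put $r=H_i$.

(i) If $a\le r\le1$, then $X=(r-a)(r^q-1)\le0$.

(ii) If $r<a$, then $X\le a-r$ and $\Delta'(r)=(1-q)(a-r)+r\,d(a)$. Hence $X\le4\Delta'(r)$. For $D\ge2$, the link $j'\to i$ pays the cost. For $D\ge3$, it retains at least $\frac23p_i'a\,d(r)$.

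For $D=1$, we have $r=\bar a$ and

$$X-\Delta'(r)=(a-r)(1-r^q)-a\,d(r)\le\phi+C\delta^2a.$$

This suffices because $p_i'\le1-p_j'$.

(iii) If $r=1+s>1$, then $X=(r-a)(qs-d)+\Delta$, where $\Delta=(1-q)s+d$. Also, $\Delta'(r)=ad$. The link $j\to i$ can always pay for the summand $\Delta$.

If $D=1$, the other summand is at most $\delta^2a$. If $D'=1$, then $s\le\delta$, and the other summand costs at most $\delta p_i(r-a)\le2\delta\mathcal S$, because clock $j$ moves the first surfer alone.

Now let $D,D'\ge2$. After multiplication by $DD'$, the two links into $i$ can pay provided that

$$(r-a)(qs-d)\le(2D'-1-D'p_j')\Delta+2Da\,d.\tag{11}$$

Here $D'p_j'\in\{0,1\}$ and $Da\ge r/\rho$. We distinguish two situations.

*Suppose that $D'\ge3$.* Then (11) follows from

$$qrs\le2(1-q)(D'-1)s+(4+r+2r/\rho)d.$$

By (8), the last term is at least $2s^2/(3\rho)$. So we need $q+(q-\frac2{3\rho})s\le2(1-q)(D'-1)$. This holds for small $\delta$, since $s\le\rho D'-1$ and $\frac q2+q-\frac23<2(1-q)$.

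*Suppose that $D'=2$,* so that $r\le2\rho$. We first arrange that the coefficient of $\Delta$ in (11) is $3$. This needs attention only if $j'$ links to $j$. In that case, the contribution of $j\to i$ to the second term of (10) is

$$p_j'p_ir\bigl[(1-r^{q-1})(1-a)-(a^q-a)\bigr]\le p_j'p_ir\,d(a)\le\rho p_j'a\,d(a),$$

where we used $r^{q-1}\ge q$. Charge it to $j'\to j$ instead. That link still retains at least $\frac23p_j'a\,d(a)$.

If $D=2$, then $r-a\le2\rho-1$. The left side of (11) is at most $(1+2\delta)qs\le3(1-q)s\le3\Delta$, as required.

If $D\ge3$, we also use the other link of $j'$, whose endpoint has a value $r'\le1-s+2\delta$. By the preceding steps, this link retains at least $\frac13a\,d(\min(r',1))$. By (8),

$$d(\min(r',1))\ge0.096(s-2\delta)_+^2\ge0.096s^2-\delta s.$$

With this extra budget, it suffices to prove

$$qs^2+C\delta s\le(3-4q)s+(6+3s)d+0.064(1+s)s^2.$$

Now $3-4q>0.052$, and $(6+3s)d\ge\frac47s^2$ by (8). Moreover, $0.05s+0.064s^3\ge0.113s^2$. Since $\frac47+0.064+0.113>q$, the inequality holds when $C\delta\le0.002$. This proves (10). ∎

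### A.3 Proof of Theorem 2

Fix $p\in(0,q)$ and put $\vartheta=(1+p)/(1+q)<1$. In the setting of Lemma 5, let $U=V^\vartheta$. For $t\ge0$,

$$t^\vartheta-1\le\vartheta(t-1)-c_p\min\{(t-1)^2,|t-1|\}.$$

Apply this to the ratio of the new and old values of $V$ in each transition. The total transition rate is at most $4$. For $\delta$ small in terms of $p$, the last term therefore absorbs $C\delta\mathcal S$ at the price of $C_p\delta^2$. Since $V\le H_{j'}^{1+q}$, we obtain, whenever $H_j\le H_{j'}$,

$$\mathcal LU\le\bigl(2\vartheta\epsilon_j+2\vartheta q\epsilon_{j'}+C_p\delta^2\bigr)U-\tfrac\vartheta2\phi_jH_{j'}^p.\tag{12}$$

Choose $\delta=c_p\sqrt\beta$ so that $C_p\delta^2=\beta/8$. For small $m$, this $\delta$ is admissible and $\beta\le\delta\le\frac12$. By continuity we may assume that $f>0$. Let $P_s=\exp(2s(A^T-I))$, and for $t\in\mathbb R$ define

$$H(t)=\int_0^\infty e^{-\beta s}e^{-\delta|t+s|}P_sf\,ds.$$

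Then $|\dot H_j|\le\delta H_j$ and $H_j\ge\frac13e^{-\delta|t|}f_j$. Integration by parts gives

$$\dot H+2(A^T-I)H-\beta H=-e^{-\delta|t|}f.$$

So Lemma 5 applies with $2\epsilon_j=\beta-\dot H_j/H_j$ and $\phi_j=\frac12e^{-\delta|t|}f_j$.

Put $W(t)=e^{-\beta|t|/8}U(t)$, a locally Lipschitz function of $t$. When $H_j\le H_{j'}$, we have $\dot U/U=\vartheta(\dot H_j/H_j+q\dot H_{j'}/H_{j'})$ for almost every $t$. These derivatives cancel those in (12). Since $(1+p+\frac14)\beta\le2\beta\le\lambda$, it follows by symmetry that, for all pairs,

$$\dot W+\mathcal LW\le\lambda W-c_pe^{-3\delta|t|}ff^T.$$

Pair this inequality with $Q$, use (4), and integrate over $\mathbb R$. As $W$ vanishes at $\pm\infty$,

$$E(f^T\tilde x)^2\le C_p\,\delta\lambda\int_{\mathbb R}\langle\nu,W(t)\rangle\,dt.\tag{13}$$

The bound $F(r,r')\le rr'^q$, the bound on $\nu$ in Lemma 2, and Jensen's inequality give

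$$\langle\nu,U\rangle\le2(u^TH)^\vartheta(x^{*T}H)^{\vartheta q}.$$

From $x^{*T}=\beta\int_0^\infty e^{-\beta s}u^TP_s\,ds$, we get $e^{-\beta s}x^{*T}P_s\le x^{*T}$. Hence

$$x^{*T}H(t)\le\frac{2\mu}\delta,\qquad\int_{\mathbb R}u^TH(t)\,dt=\frac{2\mu}{\beta\delta}.$$

A further application of Jensen's inequality, with the density $\frac\beta{16}e^{-\beta|t|/8}$, bounds the integral in (13) by $C\beta^{-1}(\mu/\delta)^{1+p}$. Thus $E(f^T\tilde x)^2\le C_p\,\mu(\mu/\delta)^p$, which is (5). ∎
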